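# The expected service time of the $M/G/\infty$ queue: minimax rates and the value of the initial state

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary $M/G/\infty$ queue with known arrival rate $\lambda\ge1$ is observed for a time $T\ge1$, and its service time has $p$th moment at most one, $p>1$. We bound the minimax risk of estimating the expected service time from the queue length, from unmatched arrivals and departures, and from their unlabelled superposition. The upper and lower bounds agree up to constant factors and constants in exponents. (For $p<2$ the loss is the absolute error.) For $p=2$, queue-length data give mean squared error of order $1/(\lambda T)$. Arrival–departure data give $1/T$ while $T\le\lambda^2$, and $1/(\lambda T)$ once $T\ge C\lambda^2\log(2\lambda)$. Superposed data give $T^{-2/5}$ until $T$ is exponentially large in $\lambda$, and $e^{\Theta(\lambda)}/T$ afterwards. As $T\to\infty$, the first two kinds of data are asymptotically equivalent in Le Cam's sense if and only if $\lambda T^{-\min(p-1,1/2)}\to0$.

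*Keywords:* Le Cam distance; $M/G/\infty$ queue; minimax risk; phase transition; Poisson point process

## 1. Introduction

### Background and motivation

In the $M/G/\infty$ queue, customers arrive in a Poisson stream of rate $\lambda$ and stay for independent times with distribution $G$. Brown [6] asked how to estimate $G$ when departures cannot be matched to arrivals. The most basic characteristic of $G$ is its expectation $\alpha$, which determines the traffic intensity $\rho=\lambda\alpha$.

Goldenshluger [11] considered three nested kinds of data:

- the queue-length process $X$;
- the arrival and departure epochs, which determine $X-X(0)$;
- the superposed epochs, in which arrivals cannot be told from departures.

Under a bound on the $p$th moment, he estimated $\alpha$ from arrival–departure data with root mean squared error $O((\lambda/T)^{(p-1)/(2p+2)})$ [11, Theorem 4]. For $p=2$ this is $(\lambda/T)^{1/6}$, whereas the time average of the queue length converges at the rate $T^{-1/2}$. The two data sets differ by the single integer $X(0)$, and [11, Section 7] suggests that this integer accounts for the gap.

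How much, then, is the initial state worth, and how much are the labels "arrival" and "departure" worth? An answer requires lower bounds, and these are difficult because the likelihood is a sum over all matchings. In the related queue-length problem, [10] regards lower bounds for the queue as apparently intractable and proves one for a Gaussian substitute.

### Main results

We answer both questions for all $p>1$, $\lambda\ge1$ and $T\ge1$, with time scaled so that the $p$th moment is at most one. For $p=2$ the minimax mean squared errors have the following orders.

| Data | $T\le\lambda^2$ | $C\lambda^2\log(2\lambda)\le T\le e^{c\lambda}$ | $T\ge e^{C\lambda}$ |
|---|---|---|---|
| queue length | $1/(\lambda T)$ | $1/(\lambda T)$ | $1/(\lambda T)$ |
| arrival–departure | $1/T$ | $1/(\lambda T)$ | $1/(\lambda T)$ |
| superposed | $T^{-2/5}$ | $T^{-2/5}$ | $e^{\Theta(\lambda)}/T$ |

(a) With arrival–departure data, one estimator with no tuning parameter attains our upper bound for every $p$, $\lambda$ and $T$ (Theorem 2). For fixed $\lambda$ the initial state does not improve the rate, contrary to the suggestion in [11]. For $p\ge2$ and $T\le\lambda^2$ it reduces the minimax mean squared error by a factor of order $\lambda$.

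(b) For fixed $\lambda$, even superposed data give the queue-length rate in $T$. The estimator uses only the parity of the number of epochs seen so far. In the worst case, no estimator achieves this without a cost exponential in $\lambda$ (Theorem 3).

(c) As $T\to\infty$, the arrival–departure and queue-length experiments are asymptotically equivalent if and only if $\lambda T^{-\min(p-1,1/2)}\to0$ (Theorem 4). This covers all decision problems about $G$ with bounded loss.

(d) The threshold $T\asymp\lambda^2$ for recovering $X(0)$ occurs locally at every $G$ that has a finite moment of order $3/2$ and a density bounded below on some interval (Theorems 4 and 5).

### Further related literature

Estimators of $G$ are studied in [4, 5, 6, 10, 11], and identifiability in [18]. Upper bounds for estimating $\alpha$ from queue lengths under non-stationary input are given in [12]. We know of no earlier minimax lower bound for $\alpha$ that reflects the loss of the initial state or of the labels.

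Several of our tools have precedents. Rounding an estimator of an integer makes its risk exponentially small [13]. Matching a mean and a variance by an integer shift underlies translated Poisson approximation [2]. Parities are used to estimate Poisson means in data sketching [19]. Proposition 2(ii) is related to the boundedness of the information in a broken sample [1, 15]; see [3] for estimation in that model. Proposition 3 starts from the formal representation of the Hermite distribution as a Poisson–normal mixture [16], and controls its error by a Peierls-type count of sign changes.

### Organization of the paper

Section 2 sets up the problem, and Section 3 states three probabilistic propositions. Section 4 gives the estimators and their minimax properties. Section 5 treats the initial state, and Section 6 lists limitations. The proofs are in the appendices.

## 2. Problem formulation

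A customer is a pair $z=(\tau,t)$ of arrival and departure epochs, with service time $\sigma=t-\tau$. The customers form a Poisson process $\eta$ on $\mathbb R^2$ with intensity
$$\mu(\mathrm d\tau,\mathrm dt)=\lambda\,\mathrm d\tau\,\mathrm dG(t-\tau).$$
Its projections $M$ and $N$ are the arrival and departure processes, and $S=M+N$. With $f_s(z)=\mathbf 1\{\tau\le s<t\}$, the queue length is $X(s)=\int f_s\,\mathrm d\eta$. It has the Poisson distribution with mean $\rho=\lambda\alpha$, where $\alpha=\mathrm E_G\sigma$.

We consider three observation schemes.

- **Q:** the path $X(s)$, $0\le s\le T$.
- **AD:** the restrictions of $M$ and $N$ to $(0,T]$, or equivalently $V(s)=X(s)-X(0)$, $0\le s\le T$.
- **S:** the restriction of $S$ to $(0,T]$.

Throughout, $p>1$, $\lambda\ge1$, $T\ge1$, and $\lambda$ is known. Let
$$\mathcal M_p=\{G:\ G(0)=0,\ \mathrm E_G\sigma^p\le1\}.$$
A moment bound $A$ reduces to this case by a change of time unit: replace $(\lambda,T)$ by $(\lambda A^{1/p},TA^{-1/p})$ and multiply risks by $A^{1/p}$.

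The risk of an estimator is
$$\mathcal R[\hat\alpha]=\sup_{G\in\mathcal M_p}\big(\mathrm E_G|\hat\alpha-\alpha|^r\big)^{1/r},\qquad r=\begin{cases}2,&p\ge2,\\ 1,&1<p<2.\end{cases}$$
Its infima in the three schemes satisfy $\mathcal R^*_{\rm Q}\le\mathcal R^*_{\rm AD}\le\mathcal R^*_{\rm S}$. Our lower bounds hold with $r=1$ for every $p$.

Put
$$q=\min(p,2),\qquad \gamma=\min(p-1,\tfrac12),\qquad v=\lambda T^{1-q},\qquad \kappa=\lambda T^{-\gamma},$$
$$\psi=\min\big\{(\lambda T)^{-(q-1)/q},\ (\lambda T^{q-1})^{-1/2}\big\}=\lambda^{-1}\min\{v^{1/q},v^{1/2}\}.$$
Then $v\le\kappa$. Also $\psi\ge(\lambda T)^{-1/2}$, with equality when $p\ge2$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $p$ and may change from line to line. A bar denotes the time average over $[0,T]$.

## 3. Preliminaries

We write $I_1$ and $I_2$ for the compensated single and double Poisson integrals [17, Chapter 12]. For symmetric $k$,
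$$\mathrm EI_1(f)^2=\|f\|_2^2,\qquad \mathrm EI_2(k)^2=2\|k\|_2^2,\qquad I_1(f)^2=I_2(f\otimes f)+\int f^2\,\mathrm d\eta. \tag{3.1}$$
Let $H(u)=\mathrm E_G(\sigma-|u|)_+$, so that $\int f_sf_{s'}\,\mathrm d\mu=\lambda H(s-s')$. For $G\in\mathcal M_p$,
$$H(u)\le\min(1,|u|^{1-q}),\qquad \frac\lambda T\int_0^TH(u)\,\mathrm du\le\frac\lambda T\,\mathrm E_G[\sigma(\sigma\wedge T)]\le v. \tag{3.2}$$
Define
$$f=\frac1T\int_0^Tf_s\,\mathrm ds,\qquad k=\frac1T\int_0^Tf_s\otimes f_s\,\mathrm ds,\qquad Y=I_1(f)=\bar X-\rho,\qquad U=I_2(k).$$

The first proposition compares the empirical variance and the empirical mean of $V$.

**Proposition 1.** *Let $G\in\mathcal M_p$. Then*
$$\frac1T\int_0^T\big(V(s)-\bar V\big)^2\,\mathrm ds-\bar V=X(0)+U-Y^2, \tag{3.3}$$
*and*
$$\mathrm EY^2\le v,\qquad \mathrm EY^4\le3v^2+v,\qquad \mathrm E|Y|\le3v^{1/q},\qquad \mathrm EU^2\le4\kappa^2.$$

The next two propositions replace the likelihood in our lower bounds. Let $d_H^2(P,Q)=\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ})^2$, and let $d_{TV}$ be the total variation distance.

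**Proposition 2.** *Let $m>0$.*

(i) *Let $\pi_1,\dots,\pi_n$ be probability measures and let $\nu\ge m\sum_j\pi_j$. Add one independent point from each $\pi_j$ to a Poisson process with intensity $\nu$. The resulting law is within squared Hellinger distance $2n/m^2$ of the Poisson law with intensity $\nu+\sum_j\pi_j$.*

(ii) *Let $\pi=\pi'\otimes\pi''$ be a product probability measure on $\mathbb R^2$. Let $g$ be bounded, with $\int g(\tau,\cdot)\,\pi'(\mathrm d\tau)=0$ and $\int g(\cdot,t)\,\pi''(\mathrm dt)=0$. Let $\nu\ge(m+\|g\|_\infty)\pi$ be finite, and let $P_\theta$ be the joint law of the two projections of a Poisson process with intensity $\nu+\theta g\pi$. Then*
$$d_H(P_0,P_1)\le\frac{\|g\|_{L^2(\pi)}}{2m}.$$

Now divide an interval into $n\ge2$ equal cells. In each cell place a Poisson$(m)$ number of pairs of points. For each two adjacent cells place a further Poisson$(m)$ number of pairs, with one point in each cell. The counts are independent, and the points are independent and uniform in their cells. Let $B$ be the resulting point process.

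The number of points of $B$ is even. Apart from this, and up to an exponentially small error, $B$ contains a Poisson process of unpaired points.

**Proposition 3.** *Suppose $ne^{-m}\le1$. There is a point process $B^*=\Pi+B'$, where $\Pi$ is homogeneous Poisson with mean $m$ per cell and is independent of $B'$, such that*
$$|\mathrm E\Phi(B)-2\,\mathrm E\Phi(B^*)|\le8ne^{-m}\|\Phi\|_\infty$$
*for every bounded measurable $\Phi$ that vanishes on configurations of odd size.*

## 4. Estimation of the expected service time

### 4.1. Queue-length data

This scheme is the benchmark.

**Theorem 1.** *For all $p>1$, $\lambda\ge1$ and $T\ge1$,*
$$c\psi\le\mathcal R^*_{\rm Q}\le\mathcal R[\bar X/\lambda]\le3\psi.$$

### 4.2. Arrival–departure data

A Poisson variable has equal mean and variance, and a shift changes only the mean. This suggests the estimators
$$\hat X_0=\text{the integer nearest to }\ \frac1T\int_0^T\big(V(s)-\bar V\big)^2\,\mathrm ds-\bar V,\qquad \hat\alpha_{\rm AD}=\frac{\bar V+\hat X_0}{\lambda}.$$

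**Theorem 2.** *For all $p>1$, $\lambda\ge1$ and $T\ge1$,*
$$c\Big\{\psi+T^{1-q}+\frac{e^{-CT/\lambda^2}}{\sqrt T}\Big\}\le\mathcal R^*_{\rm AD}\le\mathcal R[\hat\alpha_{\rm AD}]\le C\Big\{\psi+T^{1-q}+\frac{e^{-cT/\lambda^2}}{\sqrt T}\Big\}.$$

**Remark 1.** (a) If $p>3/2$, the risk is of order $T^{-1/2}$ for $T\le\lambda^2$, and of order $\psi$ for $T\ge C\lambda^2\log(2\lambda)$. It falls by a power of $\lambda$ while $T$ grows by a logarithmic factor.

(b) If $p\le3/2$, there is no such drop, and the risk is of order $\psi+T^{1-p}$ throughout.

### 4.3. Superposed arrival–departure data

We use two estimators. The first is a centred and weighted form of the Cox–Lewis statistic [7, 11]. Put $\tilde S(\mathrm ds)=S(\mathrm ds)-2\lambda\,\mathrm ds$ and $b=\frac12T^{1/(2p+1)}$, and define
$$\check\alpha_{\rm S}=\frac1{2\lambda}\iint_{(0,T]^2}w(s-s')\,\tilde S(\mathrm ds)\tilde S(\mathrm ds'),\qquad w(x)=\frac{|x|}{T-|x|}\mathbf 1\{|x|\le b\}.$$

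For the second, note that every epoch changes the parity of $X$, whatever its label, and that $\mathrm E(-1)^{X(s)}=e^{-2\lambda\alpha}$. Define
$$\hat\alpha_{\rm S}=\min\Big\{1,\ -\frac1{2\lambda}\log\Big|\frac1T\int_0^T(-1)^{S(0,s]}\,\mathrm ds\Big|\Big\}.$$

**Theorem 3.** *For all $p>1$, $\lambda\ge1$ and $T\ge1$,*
$$\mathcal R[\check\alpha_{\rm S}]\le CT^{-(p-1)/(2p+1)},\qquad \mathcal R[\hat\alpha_{\rm S}]\le C\Big\{\psi+\frac{e^{2\lambda}}{\sqrt T}\Big\},$$
*and*
$$c\Big\{\psi+\min\Big(T^{-\frac{p-1}{2p+1}},\frac{e^{c\lambda}}{\sqrt T}\Big)\Big\}\le\mathcal R^*_{\rm S}\le C\Big\{\psi+\min\Big(T^{-\frac{p-1}{2p+1}},\frac{e^{2\lambda}}{\sqrt T}\Big)\Big\}.$$

**Remark 2.** The bound for $\check\alpha_{\rm S}$ holds in root mean square for every $p>1$. It improves on [11, Theorem 4] in both $T$ and $\lambda$, although it uses no labels.

## 5. The initial state

Let $\mathfrak d(\lambda,T)$ be the Le Cam distance between the experiments AD and Q, both indexed by $G\in\mathcal M_p$. Since AD is a function of Q, this is the smallest worst-case total variation error with which the law of $X$ on $[0,T]$ can be reproduced from $V$ by a Markov kernel.

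**Theorem 4.** (i) *For every $G\in\mathcal M_p$,*
$$\mathrm P_G\{\hat X_0\ne X(0)\}\le6\lambda T^{-\gamma}.$$

(ii) *Along any sequence with $\lambda\ge1$ and $T\to\infty$, one has $\mathfrak d(\lambda,T)\to0$ if and only if $\lambda T^{-\gamma}\to0$.*

**Remark 3.** The simple estimator $-\min_sV(s)$ of $X(0)$ is correct only after the queue has emptied, which takes a time exponential in $\rho$. By Theorem 4, a polynomial time suffices.

Above the threshold, $\alpha$ can be estimated as accurately as by averaging the true service times, and $\lambda$ need not be known.

**Corollary 1.** *Fix $G$ with $G(0)=0$ and $\mathrm E_G\sigma^2<\infty$. Let $\lambda\ge1$ and $T/\lambda^2\to\infty$. Then $\tilde\alpha=T(\bar V+\hat X_0)/M(0,T]$ satisfies*
$$\sqrt{\lambda T}\,(\tilde\alpha-\alpha)\Rightarrow\mathcal N(0,\operatorname{var}_G\sigma).$$

Below the threshold, one additional customer who never leaves cannot be distinguished from a small change in $G$.

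**Theorem 5.** *Let $G(0)=0$, let $G$ have finite mean, and suppose that $G$ dominates a positive multiple of Lebesgue measure on some interval. There are a bounded compactly supported function $h$ and constants $C,\lambda_0$, all depending only on $G$, such that the following holds for $\lambda\ge\lambda_0$ and $T\ge1$.*

*The measure $G_\lambda(\mathrm dx)=G(\mathrm dx)+\lambda^{-1}h(x)\,\mathrm dx$ is a distribution with mean $\alpha+1/\lambda$, and the laws of the paths on $[0,T]$ satisfy*
$$d_{TV}\big(\mathcal L_G(X+1),\ \mathcal L_{G_\lambda}(X)\big)\le C\sqrt T/\lambda.$$
*Consequently, every estimator $\tilde X$ based on arrival–departure data satisfies*
$$\mathrm P_G\{\tilde X\ne X(0)\}+\mathrm P_{G_\lambda}\{\tilde X\ne X(0)\}\ge1-C\sqrt T/\lambda.$$

## 6. Concluding remarks

1. We have not determined the constants in the exponents of Theorems 2 and 3. In particular, the transition for superposed data is located only on the scale $\log T\asymp\lambda$.

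2. The estimators $\hat X_0$ and $\hat\alpha_{\rm S}$ rely on Poisson input and on an exact record of the epochs. We make no claim for other inputs or for records with missed events.

## Appendix A: Proofs for Section 3

### A.1. Standard tools

*Two-point bound.* Let $G_0,G_1\in\mathcal M_p$ have means $\alpha_0,\alpha_1$ and data laws $P_0,P_1$. The minimax risk is at least
$$\tfrac12|\alpha_1-\alpha_0|\,\big(1-d_{TV}(P_0,P_1)\big). \tag{A.1}$$
We also use $1-d_{TV}\ge\frac12e^{-\mathrm{KL}}$, $d_{TV}\le d_H$, $d_H^2\le\chi^2$, and subadditivity of $d_H^2$ over products [20, Chapter 2]. None of these divergences increases under a measurable map.

*Information bound.* Let $\xi$ be a Poisson process with finite intensity $\nu_\theta=\nu+\theta\dot\nu$, where $\mathrm d\dot\nu/\mathrm d\nu_\theta$ is bounded uniformly over $0\le\theta\le\theta_0$. Its score is $\Sigma=I_1(\mathrm d\dot\nu/\mathrm d\nu_\theta)$. For bounded $F$, differentiation of the likelihood and the Mecke equation [17, Chapters 4 and 19] give
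$$\frac{\mathrm d}{\mathrm d\theta}\mathrm E_\theta F=\mathrm E_\theta[F\Sigma]=\int\mathrm E_\theta[F(\xi+\delta_z)-F(\xi)]\,\dot\nu(\mathrm dz). \tag{A.2}$$

Let $P_\theta$ be the law of a statistic. Suppose that $(\mathrm E_\theta[F\Sigma])^2\le\mathcal I\,\mathrm E_\theta F^2$ for all $\theta$ and all bounded functions $F$ of that statistic. Then
$$d_H(P_0,P_\theta)\le\tfrac12\theta\sqrt{\mathcal I}. \tag{A.3}$$
Indeed, take a finite partition with positive probabilities $p_i(\theta)$, and let $F=\dot p_i/p_i$ on its $i$th set. This gives $\sum_i\dot p_i^2/p_i\le\mathcal I$, so the curve $(\sqrt{p_i(\theta)})_i$ has speed at most $\sqrt{\mathcal I}/2$. The supremum over partitions yields (A.3).

*Exponential inequality.* Consider a Poisson process with finite non-atomic intensity $\mu$ and a bounded symmetric kernel $k\ge0$. Let $\|k\|_{\rm op}$ be its operator norm on $L^2(\mu)$, and let $\beta^2=\sup_z\int k(z,z')^2\mu(\mathrm dz')$. There is an absolute constant $L$ such that, for all $u>0$,
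$$\mathrm P\Big\{|I_2(k)|>L\big(\|k\|_2u^{1/2}+\|k\|_{\rm op}u+\beta u^{3/2}+\|k\|_\infty u^2\big)\Big\}\le Le^{-u}. \tag{A.4}$$
This is [14, Theorem 4.2] applied to $\pm k$; it is the Poisson version of an inequality in [8]. It is stated there on an interval, to which our space is measure-isomorphic. The operator norm there is that of the triangular part of $k$, which is at most $\|k\|_{\rm op}$ because $k\ge0$.

### A.2. Proof of Proposition 1

By (3.1), $(X(s)-\rho)^2-X(s)=I_2(f_s\otimes f_s)$. The empirical variance of $V$ equals that of $X$, which is therefore
$$\frac1T\int_0^T(X(s)-\rho)^2\,\mathrm ds-Y^2=\bar X+U-Y^2.$$
Subtracting $\bar V=\bar X-X(0)$ gives (3.3).

We have $0\le f\le\min(1,\sigma/T)$ and $\int f(\tau,\tau+\sigma)\,\mathrm d\tau=\sigma$. Hence $\int f^j\,\mathrm d\mu\le v$ for every $j\ge q$. This bounds the second and fourth cumulants of $Y$ and proves the first two inequalities. Splitting $f$ at the level $a=v^{1/q}$ gives
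$$\mathrm E|Y|\le(a^{2-q}v)^{1/2}+2a^{1-q}v=3v^{1/q}.$$

By Minkowski's inequality, $\|H\|_{L^2[0,T]}\le\mathrm E[\sigma(\sigma\wedge T)^{1/2}]\le T^{1/2-\gamma}$. Thus
$$\|k\|_2^2=\frac{\lambda^2}{T^2}\iint_{[0,T]^2}H(s-s')^2\,\mathrm ds\,\mathrm ds'\le2\kappa^2, \tag{A.5}$$
and $\mathrm EU^2\le4\kappa^2$. ∎

### A.3. Proof of Proposition 2

(i) Split off from $\nu$ the components $m\pi_j$. It is enough to compare, for each $j$, the laws $1+\mathrm{Poisson}(m)$ and $\mathrm{Poisson}(m+1)$ of the number of points drawn from $\pi_j$. With $x=1/(m+1)$, their likelihood ratio at $i$ is $e\,x\,i(1-x)^{i-1}$. Taking its expectation under the first law gives
$$1+\chi^2=e^x(1-x+x^2)\le e^{x^2}.$$
Hence $d_H^2\le2/m^2$ for each $j$.

(ii) Fix $\theta\in[0,1]$ and a bounded function $F$ of the two projections. The process contains an independent Poisson component with intensity $m\pi$. Denote its points by $(\tau_i,t_i)$, $i\le n$. Since $\int g\,\mathrm d\pi=0$, formula (A.2) and the Mecke equation for this component give
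$$\mathrm E_\theta[F\Sigma]=\mathrm E_\theta\Big[F\,\frac1m\sum_{i\le n}g(\tau_i,t_i)\Big].$$

Given $n$, permuting the $t_i$ changes neither $F$ nor the joint law of the points. Averaging over permutations, we may replace the factor multiplying $F$ by
$$\frac1{mn}\sum_{i,l\le n}g(\tau_i,t_l),$$
read as zero when $n=0$. The $n^2$ summands are orthogonal given $n$. So this variable has second moment at most $\|g\|^2_{L^2(\pi)}/m^2$. The Cauchy–Schwarz inequality and (A.3) finish the proof. ∎

### A.4. Proof of Proposition 3

Given the cell counts $(B_1,\dots,B_n)$, the points are independent and uniform in their cells. It therefore suffices to treat the counts.

Let $K$ be the tridiagonal matrix with diagonal entries $2m$ and adjacent entries $m$. It is positive definite. For $\zeta\sim\mathcal N(0,K)$,
$$\mathrm E\prod_ix_i^{B_i}=\exp\big\{\tfrac12x^\top Kx-\tfrac12\mathbf 1^\top K\mathbf 1\big\}=e^{-\mathbf 1^\top K\mathbf 1/2}\,\mathrm Ee^{x^\top\zeta}.$$
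Comparing coefficients,
$$\mathrm P\{B_i=y_i\text{ for all }i\}=e^{-\mathbf 1^\top K\mathbf 1/2}\,\mathrm E\prod_i\frac{\zeta_i^{y_i}}{y_i!}.$$

Split this expectation according to the sign vector $\omega\in\{-1,1\}^n$ of $\zeta$. If $\omega$ has $j$ sign changes, its contribution is a signed measure in $y$ whose total absolute mass is at most
$$e^{-\mathbf 1^\top K\mathbf 1/2}\,\mathrm E\big[e^{\omega^\top\zeta};\ \operatorname{sign}\zeta=\omega\big]\le e^{(\omega^\top K\omega-\mathbf 1^\top K\mathbf 1)/2}=e^{-2mj}.$$
The non-constant sign vectors together contribute at most
$$2\big[(1+e^{-2m})^{n-1}-1\big]\le4ne^{-2m}.$$

By symmetry and exponential tilting, the two constant sign vectors contribute
$$\big(1+(-1)^{\sum_iy_i}\big)\,\mathrm E\Big[\prod_i\frac{e^{-\Lambda_i}\Lambda_i^{y_i}}{y_i!};\ \min_i\Lambda_i>0\Big],\qquad\Lambda\sim\mathcal N(K\mathbf 1,K).$$
Each $\Lambda_i$ has mean at least $3m$ and variance $2m$, so $\mathrm P\{\min_i\Lambda_i<m\}\le ne^{-m}$. Replacing $\Lambda_i$ by $\Lambda_i\vee m$ and dropping the restriction changes this measure by at most $4ne^{-m}$ in absolute mass.

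Let $B^*$ be the Cox process with conditional mean $\Lambda_i\vee m$ in cell $i$, spread uniformly. It has the required decomposition, and the two errors sum to at most $8ne^{-m}$. ∎

## Appendix B: Proofs for Section 4

### B.1. Proof of Theorem 1

The error of $\bar X/\lambda$ is $Y/\lambda$, so the upper bound follows from Proposition 1.

For the lower bound, take $b=1$ if $p\ge2$ and $b=\min\{T,(\lambda T)^{1/p}\}$ otherwise. Put
$$\theta=\big(b^p/(\lambda T)\big)^{1/2}\le1,\qquad \epsilon_0=b^{-p}/4,\qquad \epsilon_1=(1+\theta)\epsilon_0.$$
The distributions $G_i=(1-\epsilon_i)\delta_{1/2}+\epsilon_i\delta_b$ belong to $\mathcal M_p$.

Reveal all customers who are present at some time in $[0,T]$. The Kullback–Leibler divergence between the two resulting Poisson processes is at most
$$\lambda(T+b)\epsilon_0\theta^2+\lambda(T+\tfrac12)\frac{\epsilon_0^2\theta^2}{1-\epsilon_0}\le4\lambda T\epsilon_0\theta^2=1.$$
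The means differ by $\theta\epsilon_0(b-\frac12)\ge b^{1-p/2}(\lambda T)^{-1/2}/8=\psi/8$. Now apply (A.1). ∎

### B.2. Proof of Theorem 2

**$1^0$. Upper bound.** Put $\Delta=U-Y^2$. By (3.3),
$$\lambda(\hat\alpha_{\rm AD}-\alpha)=Y+\hat X_0-X(0),\qquad |\hat X_0-X(0)|\le2|\Delta|\,\mathbf 1\{|\Delta|\ge\tfrac12\}. \tag{B.1}$$
Proposition 1 gives
$$\|Y\|_r+\|Y^2\|_r\le C(\lambda\psi+v),\qquad \|U\|_2\le2\kappa.$$
This proves the bound when $p\le3/2$, since then $\kappa=v$. It also proves it when $p>3/2$ and $T\le\lambda^2$, since then $\kappa=\lambda T^{-1/2}$ and the exponential factor is bounded below.

In the remaining case $q>3/2$ and $v\le\kappa=\lambda T^{-1/2}<1$. Let $b=vT$. Write $H=H_1+H_2$ for the contributions of $\sigma\le b$ and $\sigma>b$. Let $k_1$ be the restriction of $k$ to pairs of customers whose service times are both at most $b$, and put $U_1=I_2(k_1)$.

For two service times,
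$$\int_0^\infty(\sigma-u)_+(\sigma'-u)_+\,\mathrm du\le\sigma\sigma'(\sigma\wedge\sigma')\le\sigma^q(\sigma')^{3-q}.$$
As $3-2q<0$, this gives $\int_0^\infty HH_2\le b^{3-2q}$. Moreover $\|k-k_1\|_2^2=\|k\|_2^2-\|k_1\|_2^2$ and $H^2-H_1^2\le2HH_2$. The identity in (A.5) therefore yields
$$\mathrm E(U-U_1)^2\le\frac{8\lambda^2}{T}\,b^{3-2q}=8v^{5-2q}\le8v^{2/q}=8(\lambda\psi)^2.$$
The second inequality uses $v<1$ and $q(5-2q)-2=(2q-1)(2-q)\ge0$.

We apply (A.4) to $k_1$, on the set of customers present at some time in $[0,T]$. Its four parameters are bounded as follows.

- $\|k_1\|_2\le\sqrt2\,\kappa$, by (A.5).
- $\|k_1\|_\infty\le b/T=v$.
- $\beta^2\le v$, because $k(z,z')\le f(z')$.
- $\|k_1\|_{\rm op}\le\|k\|_{\rm op}\le2v$. Indeed, $k$ is the kernel of $J^*J/T$, where $J:L^2(\mu)\to L^2[0,T]$ is given by $(Ja)(s)=\int f_sa\,\mathrm d\mu$. The operator $JJ^*$ has kernel $\lambda H(s-s')$, so its norm is at most $2vT$ by (3.2).

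All four parameters are at most 2, so $\|U_1\|_4\le C$. Taking $u=c\min(\kappa^{-2},v^{-1/3})$ with $c$ small gives $\mathrm P\{|U_1|\ge\frac14\}\le Le^{-u}$. By Hölder's inequality,
$$\big\|U_1\mathbf 1\{|U_1|\ge\tfrac14\}\big\|_2\le Ce^{-u/4}\le C\big(\kappa e^{-c/\kappa^2}+v\big).$$
Finally,
$$|\Delta|\,\mathbf 1\{|\Delta|\ge\tfrac12\}\le2|U_1|\,\mathbf 1\{|U_1|\ge\tfrac14\}+2|U-U_1|+2Y^2.$$
Substitution in (B.1) proves the upper bound.

**$2^0$. Lower bound $cT^{1-p}$.** Let $\epsilon=(3T)^{-p}/2$ and
$$G_i=(1-\epsilon)\delta_{1/(2\lambda)}+\epsilon\,\delta_{(2+i)T}\in\mathcal M_p,\qquad i=0,1. \tag{B.2}$$
A customer with $\sigma>T$ has at most one epoch in $(0,T]$. Under both hypotheses, such customers contribute independent Poisson streams of arrivals and departures, each of rate $\lambda\epsilon$. The AD laws therefore coincide, while the means differ by $\epsilon T=cT^{1-p}$.

**$3^0$. Lower bound $cT^{-1/2}e^{-CT/\lambda^2}$.** Let $a=\frac12\Gamma(p+1)^{-1/p}$ and $\rho=\lambda a$. If $\rho<1$, then $T^{-1/2}\le C\psi$ and Theorem 1 suffices. Otherwise put $j=\max(1,\lfloor\rho/\sqrt T\rfloor)$, so that $\rho/(2\sqrt T)\le j\le\rho$.

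Let $G_0$ and $G_1$ be exponential with means $a$ and $a+j/\lambda$. Both belong to $\mathcal M_p$. Adding a constant to $X$ does not change the AD data. It is therefore enough to bound the divergence of $\mathcal L_{G_0}(X+j)$ from $\mathcal L_{G_1}(X)$.

Both processes are stationary birth–death chains with birth rate $\lambda$. Their death rates in the state $x+j$ are
$$d_0(x)=\frac{\lambda x}{\rho},\qquad d_1(x)=\frac{\lambda(x+j)}{\rho+j}.$$
Let $\xi\sim\mathrm{Poisson}(\rho)$. The divergence per unit time is
$$\mathrm E\Big[d_0\log\frac{d_0}{d_1}-d_0+d_1\Big](\xi)\le\mathrm E\frac{(d_0-d_1)^2}{d_1}(\xi)=\frac{\lambda j^2}{\rho^2(\rho+j)}\,\mathrm E\frac{(\xi-\rho)^2}{\xi+j}\le\frac{\lambda j^2}{\rho^3}.$$
Here we used $\mathrm E[(\xi-\rho)^2/(\xi+1)]\le\rho^{-1}\mathrm E(\xi-1-\rho)^2=(\rho+1)/\rho$.

The divergence of the initial laws is
$$j+\rho\log\frac{\rho}{\rho+j}+\sum_{i=1}^j\mathrm E\log\frac{\xi+i}{\rho+j}\le\log\frac{\rho+j}{\rho}\le\log2.$$
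This follows from Jensen's inequality and $\sum_{i=0}^{j-1}\log(\rho+i)\le\int_\rho^{\rho+j}\log x\,\mathrm dx$.

The AD laws thus satisfy
$$\mathrm{KL}\le C+CT/\lambda^2,\qquad \alpha_1-\alpha_0\ge a/(2\sqrt T), \tag{B.3}$$
and (A.1) applies.

Together with Theorem 1, steps $2^0$ and $3^0$ prove the lower bound for $p\le2$. For $p>2$ it remains to account for $T^{1-q}=1/T$. This term is at most $\psi$ if $T\ge\lambda$, and at most a constant times the bound of step $3^0$ if $T<\lambda$. ∎

### B.3. Proof of Theorem 3

**$1^0$. The estimator $\check\alpha_{\rm S}$.** Put $W(s,s')=w(s-s')\mathbf 1\{s,s'\in(0,T]\}$ and
$$k_W(z,z')=W(\tau,\tau')+W(\tau,t')+W(t,\tau')+W(t,t').$$
The measure $\tilde S$ is the sum of the two projections of $\eta-\mu$, and $w(0)=0$. Hence
$$2\lambda\check\alpha_{\rm S}=I_2(k_W)+2\int W\,\mathrm d\eta.$$

The integral $\int W\,\mathrm d\eta$ has mean $\lambda\mathrm E[\sigma;\sigma\le b]$. Since $0\le w\le2b/T$, its variance is at most $4\lambda b^2/T$. Also
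$$\|k_W\|_2^2\le16\lambda^2\iint W^2\,\mathrm ds\,\mathrm ds'\le128\lambda^2b^3/T.$$
Therefore
$$\mathrm E(\check\alpha_{\rm S}-\alpha)^2\le b^{2-2p}+C\Big(\frac{b^3}{T}+\frac{b^2}{\lambda T}\Big)\le CT^{-(2p-2)/(2p+1)}.$$

**$2^0$. The estimator $\hat\alpha_{\rm S}$.** Both $\alpha$ and $\hat\alpha_{\rm S}$ lie in $[0,1]$, so we may assume $T\ge e^{4\lambda}$. Let
$$Z=\frac{e^{2\rho}}T\int_0^T(-1)^{X(s)}\,\mathrm ds.$$
Then $\hat\alpha_{\rm S}=\min\{1,\alpha-(2\lambda)^{-1}\log|Z|\}$, so
$$|\hat\alpha_{\rm S}-\alpha|\le\lambda^{-1}|Z-1|+\mathbf 1\{|Z-1|>\tfrac12\}. \tag{B.4}$$

The process $e^{2\rho}(-1)^{X(s)}$ has mean one and covariance function $e^{4\lambda H}-1$. For any function $H_1$ with $0\le H_1\le H$,
$$\int_0^T\big(e^{4\lambda H_1(u)}-1\big)\,\mathrm du\le Ce^{4\lambda}+C\lambda\int_0^TH_1(u)\,\mathrm du. \tag{B.5}$$
To see this, use (3.2). The integrand is at most $e^{4\lambda}$ for $u\le2^{1/(q-1)}$, at most $e^{2\lambda}$ from there up to $\lambda^{1/(q-1)}$, and at most $e^4\lambda H_1(u)$ afterwards.

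Taking $H_1=H$ gives $\operatorname{var}Z\le C(e^{4\lambda}/T+v)$. The right side of (B.4) is at most $3|Z-1|$, so this settles the case $p\ge2$.

Let $p<2$. Since $\lambda\le\log T$,
$$v/\psi\le\lambda^{3/2}T^{-(q-1)^2/q}\le C.$$
In particular $v\le C$, and so $v^{1/q}\le C\lambda\psi$. By Chebyshev's inequality, the indicator in (B.4) has expectation at most $C(e^{2\lambda}T^{-1/2}+\psi)$.

To bound $\mathrm E|Z-1|$, split the customers at service time $b=(\lambda T)^{1/q}$. Use the index 1 for the short ones and 2 for the long ones, and put $\xi_i=e^{2\rho_i}(-1)^{X_i}$. Then
$$\rho_2\le\lambda b^{1-q}=v^{1/q}\le C,\qquad \frac\lambda T\int_0^TH_1\le\frac{\lambda b^{2-q}}{T}=v^{2/q},$$
and
$$Z-1=\frac1T\int_0^T(\xi_1-1)\xi_2\,\mathrm ds+\frac1T\int_0^T(\xi_2-1)\,\mathrm ds.$$
The processes $\xi_1$ and $\xi_2$ are independent, $|\xi_2|\le C$, and $\xi_1$ has non-negative covariances. By (B.5), the first term has second moment at most $C(e^{4\lambda}/T+v^{2/q})$. The second has absolute mean at most $C\rho_2$.

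Thus $\mathrm E|Z-1|\le C(e^{2\lambda}T^{-1/2}+\lambda\psi)$, and (B.4) gives the claim. Choosing the estimator with the smaller bound gives the upper bound on $\mathcal R^*_{\rm S}$.

**$3^0$. Hypotheses for the lower bound.** Theorem 1 gives $\mathcal R^*_{\rm S}\ge c\psi$, which suffices when $\lambda$ is bounded. Assume from now on that $\lambda$ exceeds a large constant. Put
$$b=\big\lfloor\min\{T,e^{\lambda/128}\}^{1/(2p+1)}\big\rfloor,\qquad \epsilon=b^{-p}/2,\qquad u=\mathbf 1_{[0,b/2)}-\mathbf 1_{[b/2,b)}.$$
For $0\le\theta\le\frac12$, let $(y,y')$ have density $b^{-2}(1+\theta u(y)u(y'))$ on $[0,b)^2$. Let $L_\theta$ be the law of $|y-y'|$. Its mean is $b/3-\theta b/6$. Define
$$G_\theta=(1-\epsilon)\,\mathrm{Unif}[0,1]+\epsilon L_\theta\in\mathcal M_p.$$
The means of $G_0$ and $G_\theta$ differ by $\theta\epsilon b/6$.

We generate the customers of the second component as follows. Take a Poisson process of anchors $s$ with rate $\lambda\epsilon$, and attach to each the epochs $s+y$ and $s+y'$, with an independent copy of $(y,y')$. Let $D_j$ be the epochs attached to anchors in $[jb,(j+1)b)$. They lie in the window $[jb,(j+2)b)$. Divide this window into $n=4b$ cells of length $\frac12$.

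The first component has intensity at least $\lambda/2$ on $\{0<t-\tau<1\}$. Assign to window $j$ an independent part of it, with intensity $\lambda/4$ on pairs in the same cell and $\lambda/8$ on pairs in adjacent cells. This is possible because each point lies in only two windows. The epochs $B^{(j)}$ of these customers have the law in Proposition 3, with $m=\lambda/32$.

The configurations $B^{(j)}+D_j$ are independent. The data are a function of at most $3T/b$ of them and of the unassigned customers, whose law does not depend on $\theta$. We shall show that each configuration has Fisher information at most $C\epsilon^2$.

Fix $j$ and drop it from the notation. Let $\Sigma$ be the score of the marked anchors of this window. Their expected number is at most $\lambda$, and the integrand in $\Sigma$ is bounded by 2. Hence
$$\mathrm E\Sigma^2\le4\lambda,\qquad \mathrm E\Sigma^4\le64\lambda^2.$$

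**$4^0$. The information in $B^*+D$.** Take $B^*=\Pi+B'$ from Proposition 3, independent of the anchors. The process $\Pi$ has rate $\lambda_*=\lambda/16$. Define
$$g(x,x')=\frac{\lambda\epsilon}{b^2}\int_{jb}^{(j+1)b}u(x-s)u(x'-s)\,\mathrm ds.$$
This function is symmetric and integrates to zero in each variable. It is supported on the square of the window and bounded by $\lambda\epsilon/b$, so $\iint g^2\le4\lambda^2\epsilon^2$.

For bounded $F$, formula (A.2) and the bivariate Mecke equation for $\Pi$ give
$$\begin{aligned}
\mathrm E[F(B^*+D)\Sigma]&=\iint g(x,x')\,\mathrm EF(B^*+D+\delta_x+\delta_{x'})\,\mathrm dx\,\mathrm dx'\\
&=\lambda_*^{-2}\,\mathrm E\Big[F(B^*+D)\sum_{x\ne x'\in\Pi}g(x,x')\Big].
\end{aligned}$$
Since the marginals of $g$ vanish, the sum is the compensated double integral of $g$ with respect to $\Pi$. Its second moment is $2\lambda_*^2\iint g^2$. Consequently
$$\big(\mathrm E[F(B^*+D)\Sigma]\big)^2\le\mathcal I_0\,\mathrm EF(B^*+D)^2,\qquad \mathcal I_0=2^{11}\epsilon^2. \tag{B.6}$$

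**$5^0$. The information in $B+D$.** Let $\varrho=8ne^{-m}=32be^{-\lambda/32}$, which is at most one for large $\lambda$. Write $F_0(B+D)=\mathrm E[\Sigma\mid B+D]$, choosing $F_0$ to vanish on configurations of odd size. The Fisher information is $\mathcal I=\mathrm EF_0(B+D)^2$.

Let $F$ be $F_0$ clipped to $[-R,R]$, where $R=\lambda^{1/2}\varrho^{-1/4}$, and put $\mathcal J=\mathrm EF(B+D)^2$. Then
$$\mathcal I\le\mathcal J+\mathrm E\Sigma^4/R^2\le\mathcal J+64\lambda\sqrt\varrho,\qquad \mathcal J\le\mathrm E[F(B+D)\Sigma].$$

The configuration $D$ has even size. We may therefore apply Proposition 3, conditionally on the marked anchors, to $F(\cdot+D)$ and to its square. With (B.6) this gives
$$\begin{aligned}
\mathcal J&\le2\,\mathrm E[F(B^*+D)\Sigma]+\varrho R\,\mathrm E|\Sigma|\\
&\le2\sqrt{\mathcal I_0(\mathcal J+\varrho R^2)/2}+2\varrho R\sqrt\lambda\\
&\le\mathcal I_0+\tfrac12(\mathcal J+\varrho R^2)+2\varrho R\sqrt\lambda.
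\end{aligned}$$
It follows that $\mathcal I\le2\mathcal I_0+69\lambda\sqrt\varrho$. By the choice of $b$,
$$\lambda\sqrt\varrho/\epsilon^2\le C\lambda b^{2p+1/2}e^{-\lambda/64}\le C\lambda e^{-\lambda/128}\le C.$$
So $\mathcal I\le C\epsilon^2$, uniformly in $\theta\in[0,\frac12]$.

**$6^0$. Conclusion.** By (A.3) and independence, the laws of the superposed data satisfy
$$d_H^2(P_0,P_\theta)\le C\theta^2\epsilon^2T/b.$$
Take $\theta=c\epsilon^{-1}(b/T)^{1/2}$ with $c$ small. Then $\theta\le\frac12$ because $b^{2p+1}\le T$, and $d_H\le\frac12$. By (A.1),
$$\mathcal R^*_{\rm S}\ge c\,\theta\epsilon b\ge c\,\frac{b^{3/2}}{\sqrt T}\ge c\min\Big(T^{-\frac{p-1}{2p+1}},\frac{e^{c\lambda}}{\sqrt T}\Big).\qquad ∎$$

## Appendix C: Proofs for Section 5

### C.1. Proof of Theorem 4

By Proposition 1, $\mathrm E|U-Y^2|\le2\kappa+v\le3\kappa$. Markov's inequality and (3.3) give (i). The map $V\mapsto V+\hat X_0$ then shows that $\mathfrak d\le6\kappa$.

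Conversely, suppose that $\kappa\ge\kappa_0>0$ along a subsequence. For any two members of $\mathcal M_p$, the total variation distances in the two experiments satisfy
$$d_{TV}^{\rm Q}\le d_{TV}^{\rm AD}+2\mathfrak d.$$

If $p\le3/2$, use the pair (B.2), for which $d_{TV}^{\rm AD}=0$. Under $G_i$ the variable $X(0)$ is Poisson with mean $x+(2+i)y$, where $x\le\frac12$ and $y=\lambda\epsilon T=\kappa/(2\cdot3^p)$. The Hellinger affinity of these two laws is
$$\exp\Big\{-\tfrac12\big(\sqrt{x+3y}-\sqrt{x+2y}\big)^2\Big\},$$
which is bounded away from one. So $d_{TV}^{\rm Q}$ is bounded away from zero.

If $p>3/2$, then $\lambda\ge\kappa_0\sqrt T\to\infty$. Use the exponential pair in (B.3), for which $d_{TV}^{\rm AD}$ is bounded away from one. The means differ by at least $cT^{-1/2}$, while $\bar X/\lambda$ is unbiased with variance at most $C/(\lambda T)$ under each hypothesis. Hence $d_{TV}^{\rm Q}\to1$.

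In both cases $\mathfrak d$ does not tend to zero. ∎

### C.2. Proof of Corollary 1

By Theorem 4(i), after a change of time unit if necessary, $\hat X_0=X(0)$ with probability tending to one. On this event we use the usual decomposition behind Little's law (cf. [9]):
$$T(\bar V+\hat X_0)=\int_0^TX(s)\,\mathrm ds=\sum_{0<\tau_i\le T}\sigma_i+R(0)-R(T).$$
Here $R(s)$ is the total remaining service time of the customers present at $s$, and $\mathrm ER(s)=\lambda\mathrm E\sigma^2/2$.

Thus $\tilde\alpha$ differs from the average of the $M(0,T]$ service times by $O_{\mathrm P}(1/T)=o_{\mathrm P}((\lambda T)^{-1/2})$. These service times are independent of $M$, and $M(0,T]/(\lambda T)\to1$ in probability. The central limit theorem completes the proof. ∎

### C.3. Proof of Theorem 5

We tag a chain of customers and give each the departure epoch of the next. This raises the queue length by one and changes no epoch inside $[0,T]$.

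**$1^0$. Construction.** Choose $a,\ell,w_0>0$ such that $G(\mathrm dx)\ge w_0\,\mathrm dx$ on $[a-2\ell,a+2\ell]\subset(0,\infty)$. Let $\varphi$ be a $C^1$ probability density supported in $[a-\ell,a+\ell]$, and put $h=-\varphi'$. Then $\int h=0$ and $\int xh(x)\,\mathrm dx=1$. For large $\lambda$, $G_\lambda$ is a distribution with the stated mean, and its customer intensity is $\mu+h(t-\tau)\,\mathrm d\tau\,\mathrm dt$.

Let
$$A_j=[j\ell,(j+1)\ell),\qquad E_j=[j\ell+a-\ell,\ j\ell+a+2\ell],\qquad \varphi_j(t)=\varphi(t-j\ell).$$
The rectangles $A_j\times E_j$ are disjoint, and on each of them $\mu$ dominates $\lambda w_0$ times Lebesgue measure. The following densities are uniformly bounded and supported in $A_j\times E_j$:
$$h_j=\mathbf 1_{A_j}(\tau)h(t-\tau),\qquad \pi_j^0=\ell^{-1}\mathbf 1_{A_j}(\tau)\varphi_j(t),\qquad \pi_j^1=\ell^{-1}\mathbf 1_{A_j}(\tau)\varphi_{j+1}(t).$$
We identify them with the corresponding measures. Since $\int h_j\,\mathrm dt=0$ and $\int h_j\,\mathrm d\tau=\varphi_{j+1}-\varphi_j$, both marginals of
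$$g_j=h_j-\pi_j^1+\pi_j^0$$
vanish.

Choose $J=\{j_0,\dots,j_1\}$ with $E_{j_0}\subset(-\infty,0)$, $A_{j_1}\subset(T,\infty)$ and $|J|\le CT$. All sums below run over $J$. Customers in the other rectangles are absent throughout $[0,T]$. So the intensity $\mu+\sum h_j$ produces the path law $\mathcal L_{G_\lambda}(X)$.

**$2^0$. Rematching.** For large $\lambda$, the measure $\mu_*=\mu-\sum\pi_j^0$ dominates $c\lambda\sum\pi_j^i$ for $i=0,1$. Take independently a Poisson process $\eta_*$ with intensity $\mu_*$, points $\tau_j$ uniform on $A_j$, and points $t_j$ with density $\varphi_j$. Define
$$\eta^0=\eta_*+\sum\delta_{(\tau_j,t_j)},\qquad \eta^1=\eta_*+\sum\delta_{(\tau_j,t_{j+1})}.$$
For $0\le s\le T$, their queue lengths satisfy
$$X^1(s)-X^0(s)=\mathbf 1\{t_{j_0}\le s\}-\mathbf 1\{t_{j_1+1}\le s\}=1.$$

By Proposition 2(i), the law of $\eta^0$ is within Hellinger distance $C\sqrt T/\lambda$ of the Poisson law with intensity $\mu$. Likewise, the law of $\eta^1$ is within $C\sqrt T/\lambda$ of the Poisson law with intensity $\mu_1=\mu_*+\sum\pi_j^1$.

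**$3^0$. Conclusion.** We have $\mu+\sum h_j=\mu_1+\sum g_j$. The queue length is determined by the customers outside the rectangles and by the two projections of the customers in each rectangle. Apply Proposition 2(ii) in each rectangle, with $\pi$ uniform, $g=3\ell^2g_j$ and $m=c\lambda$. By independence, the path laws under $\mu_1$ and $\mu+\sum h_j$ are within Hellinger distance $C\sqrt T/\lambda$.

The triangle inequality now gives the first assertion. For the second, note that $X$ and $X+1$ yield the same arrival–departure data. Hence
$$\mathrm P_{G_\lambda}\{\tilde X=X(0)\}\le\mathrm P_G\{\tilde X=X(0)+1\}+\frac{C\sqrt T}{\lambda}\le\mathrm P_G\{\tilde X\ne X(0)\}+\frac{C\sqrt T}{\lambda}.\qquad ∎$$
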